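# Better Prediction from Worse Compression: The Value of Slack in Approximate MDL

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-part Minimum Description Length (MDL) predicts with a model minimizing $\lambda\cdot L(\mathrm{model})+L(\mathrm{data}\mid\mathrm{model})$. When the true environment has prior weight $w$, its cumulative squared error can be of order $1/w$, against $\ln(1/w)$ for the Bayes mixture. Li, Mao, Teng and Yang recently analyzed the worst choice among approximate minimizers, and showed that multiplicative approximation permits infinite error. We ask about the best choice: *can a predictor do better by compressing worse, and how many bits must it give up?*

We prove that in every countable class, one can always select a model within a factor $1+\varepsilon$ of the optimal score and incur error $O(\log(1/w))$, provided $\lambda(1+\varepsilon)>1$. The minimax error is $\Theta(w^{-\lambda})$ when $\lambda(1+\varepsilon)=1$, and infinite below this boundary. We also determine the minimax error for general nondecreasing slack, up to constants for $\lambda\le1$ and up to an additional $\log^2(1/w)$ term for $\lambda>1$. In particular, no sublinear slack attains the Bayesian rate. Finally, in the class of all estimable measures with $\lambda<1$, the threshold for reliable selection at optimal score $s$ is $\lambda\log\log s$ bits of slack. In that class, multiplicative approximation admits a selector with error $O(K(\mu))$ for all $\lambda,\varepsilon>0$.

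## 1 Introduction

The MDL principle predicts with a single model, chosen because it compresses the observations well. Committing to one model has a known cost. In a countable class containing the true environment $\mu$ with prior weight $w_\mu$, the Bayes mixture has cumulative expected squared error at most $\ln(1/w_\mu)$ (Solomonoff, 1978). The corresponding bound for exact MDL is $O(1/w_\mu)$, and this is sharp (Poland and Hutter, 2005).

Li, Mao, Teng and Yang (2026) extended the theory to approximate minimization, with a weight $\lambda$ on model complexity. Their guarantees concern *every* selector that meets the approximation criterion. From that viewpoint, slack can only hurt. Additive slack $C$ raises the error to order $\lambda2^{C/\lambda}/w_\mu$ when $\lambda\ge1$, and multiplicative slack permits infinite error for every $\lambda$.

Slack also gives the learner a choice. A learner that may decline the best compressor might avoid the models responsible for the $1/w_\mu$ lower bound. This suggests the question:

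> *Can imperfect compression predict better than perfect compression, and how much compression must be given up to predict as well as Bayes?*

Formally, let $\mathcal M$ be a countable class of probability measures on $\mathcal X^\infty$, where $2\le|\mathcal X|<\infty$. The models have positive weights with $\sum_\nu w_\nu\le1$. For $\lambda>0$ and a history $x$, put
$$
L(\nu;x):=\lambda\log\frac1{w_\nu}+\log\frac1{\nu(x)},
\qquad
\operatorname{OPT}(x):=\min_{\nu\in\mathcal M}L(\nu;x).
$$
A *slack function* is a nondecreasing map $g:[0,\infty)\to[0,\infty)$. The *admissible* models at $x$ are
$$
A(x):=\{\nu: L(\nu;x)\le \operatorname{OPT}(x)+g(\operatorname{OPT}(x))\}.
$$
Thus $g\equiv C$ is additive approximation and $g(s)=\varepsilon s$ is multiplicative approximation. A *selector* $\rho$ picks a member of $A(x)$ at each history and uses its next-symbol distribution. Its error is
$$
S_\infty(\mu,\rho):=\sum_{x\in\mathcal X^*}\mu(x)\sum_{a\in\mathcal X}\bigl(\mu(a\mid x)-\rho(a\mid x)\bigr)^2 .
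$$
We study the best selector in the worst weighted class:
$$
V_{\lambda,g}(w):=\sup_{\mathcal M}\ \inf_\rho\ \sup_{\mu\in\mathcal M:\,w_\mu\ge w}S_\infty(\mu,\rho),
\qquad 0<w\le\tfrac12 .
$$
None of the selectors we construct depends on $w$.

### 1.1 Our contributions

Our first result shows that multiplicative approximation closes the exponential gap between MDL and Bayes.

**Theorem 1.1 (Multiplicative Approx-MDL attains the Bayesian rate).** *Let $\lambda,\varepsilon>0$ and $g(s)=\varepsilon s$. With constants depending only on $\lambda$ and $\varepsilon$,*
$$
V_{\lambda,g}(w)=
\begin{cases}
\Theta(\log(1/w)), & \lambda(1+\varepsilon)>1,\\
\Theta(w^{-\lambda}), & \lambda(1+\varepsilon)=1,\\
+\infty, & \lambda(1+\varepsilon)<1.
\end{cases}
$$
*In the first case, the bound is attained by a selector that reads, at each step, only the weights and next-symbol predictions of the admissible models.*

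The next theorem gives the trade-off between compression and prediction for general slack.

**Theorem 1.2 (The value of slack).** *Let $\lambda>0$, $\theta:=\min\{\lambda,1\}$ and $g(s)=(1/\theta-1)s+h(s)$. Assume that $h$ is either a nonnegative constant, or nondecreasing with $h\ge1$. Define*
$$
\Phi(w):=\inf_{s\ge0}\bigl\{s+2^{-h(s)}w^{-\theta}\bigr\}.
$$
*If $\lambda\le1$, then*
$$
V_{\lambda,g}(w)=\Theta\bigl(\log(1/w)+\Phi(w)\bigr).
$$
*If $\lambda>1$, the same lower bound holds, and $V_{\lambda,g}(w)=O(\log^2(1/w)+\Phi(w))$. All constants depend only on $\lambda$.*

For example, at $\lambda=1$, additive slack $C$ gives minimax error $\Theta(2^{-C}/w+\log(1/w))$. Each bit of slack doubles the bound for the worst selector and halves the leading term for the best one. Slack $1+\beta\log(1+s)$ gives order $w^{-1/(1+\beta)}$. Slack $1+s^\beta$, with $0<\beta\le1$, gives order $\log^{1/\beta}(1/w)$.

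**Corollary 1.3 (Linear slack is necessary).** *Let $\lambda\ge1$ and let $g\ge1$ be a slack function. Then $V_{\lambda,g}(w)=O(\log(1/w))$ if and only if $\liminf_{s\to\infty}g(s)/s>0$.*

We next consider the *universal class* of all estimable measures on $\{0,1\}^\infty$, with $w_\nu=2^{-K(\nu)}$. For $\lambda<1$, Li et al. exhibit a selector that fails by memorizing the data. By Theorem 1.1, general classes need linear slack to avoid such failure. The universal class needs far less.

**Theorem 1.4 (An iterated-logarithm threshold for weak regularization).** *Consider the universal class, and fix $0<\lambda<1$. There is a constant $c_0$ such that the following hold for every slack function $g$.*

1. *If $g(s)>0$ for $s>0$ and $g(s)-\lambda\log\log s\to\infty$, then a single selector $\rho$ has finite error in every estimable environment. More precisely,*
$$
S_\infty(\mu,\rho)=O(K(\mu)+s_\mu),
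$$
*where $s_\mu\ge0$ is any number such that $g(s)\ge\lambda\log\log(s+4)+c_0K(\mu)$ for all $s\ge s_\mu$.*
2. *If $g(s)\le\lambda\log\log s-c_0$ for arbitrarily large $s$, then every selector has infinite error on the fair coin.*

*The constant $c_0$ depends only on $\lambda$ and the reference machine. The implied constant may also depend on $g$.*

**Corollary 1.5 (Solomonoff's rate at every regularization strength).** *In the universal class, for all $\lambda,\varepsilon>0$, some multiplicative-$(1+\varepsilon)$ selector satisfies $S_\infty(\mu,\rho)=O(K(\mu))$ for every estimable $\mu$.*

The table compares the two viewpoints for small $w$, suppressing dependence on $\lambda$ and $\varepsilon$ in the constants.

| Setting | Worst selector (Li et al.) | Best selector (this paper) |
|---|---|---|
| Additive, $\lambda\ge1$ | $\Theta(2^{C/\lambda}/w)$ | $\Theta(2^{-C}/w)$ |
| Multiplicative, $\lambda(1+\varepsilon)>1$ | $+\infty$ | $\Theta(\log(1/w))$ |
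| Multiplicative, $\lambda(1+\varepsilon)=1$ | $+\infty$ | $\Theta(w^{-\lambda})$ |
| Multiplicative, $\lambda(1+\varepsilon)<1$ | $+\infty$ | $+\infty$ |
| Universal class, additive, $\lambda<1$ | $+\infty$ for large $C$ | $+\infty$ for every $C$ |
| Universal class, multiplicative, $\lambda>0$ | $+\infty$ | $O(K(\mu))$ |

**Related work.** The closest work is that of Li et al. (2026), whose framework we use. We also borrow their method of bounding the error model by model on likelihood-ratio threshold events. Their bound, like that of Poland and Hutter (2005), is exponential in the description length of the environment. So is the bound $O(K(\mu)2^{1.5K(\mu)})$ of Milovanov (2020) for exact minimization with $\lambda=3$ in the universal class. Poland and Hutter (2006) obtain smaller bounds for Bernoulli classes under conditions on the prior. Theorem 1.1 gives a linear bound with no conditions on the class or the prior.

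A second line studies other substitutes for the Bayes mixture. Poland (2006) bounds the error of posterior sampling using an entropy potential, with no constraint on the sampled model's code length. Li and Teng (2026) show that predictors within KL divergence $\eta$ of the mixture have worst-case excess error $\Theta(\eta/w_\mu)$. Our selectors use two existing devices: the specialist algorithm of Freund, Schapire, Singer and Warmuth (1997), and the standard projection of a mixture onto a set of models. The main work is to show that the admissible set contains accurate predictions.

A third line treats near-optimal two-part codes as sufficient statistics for individual strings (Gács, Tromp and Vitányi, 2001; Vereshchagin and Vitányi, 2004). Our proof of Theorem 1.4 uses their technique of describing a string by its index in an enumerable set. Zhu and Srebro (2025) analyze the effect of $\lambda$ on exact MDL in supervised classification, where the criterion is limiting classification error.

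## 2 Preliminaries

**Notation.** We write $\log$ for the binary logarithm, and $y\sqsubseteq x$ when $y$ is a prefix of $x$. Sums weighted by $\mu(x)$ range over histories with $\mu(x)>0$. Put
$$
d_x(\mu,\nu):=\|\mu(\cdot\mid x)-\nu(\cdot\mid x)\|_2^2\le2,
\qquad
\xi:=\sum_\nu w_\nu\nu,
\qquad
\theta:=\min\{\lambda,1\}.
$$
If $e_a$ is the point mass at the symbol $a$, then every distribution $p$ satisfies $\|p-e_a\|_2^2\le2(1-p_a)^2$.

**Scores.** Both $L(\nu;x)$ and $\operatorname{OPT}(x)$ are nonnegative, and nondecreasing as $x$ is extended. Only finitely many models have score below any given bound. Hence $A(x)$ is finite and nonempty whenever $\xi(x)>0$. A *minimizer at $x$* is a model attaining $\operatorname{OPT}(x)$. Since $\theta\le\lambda$ and $\theta\le1$,
$$
\xi(x)\ \ge\ w_\nu\nu(x)\ \ge\ 2^{-L(\nu;x)/\theta}. \tag{1}
$$
In particular, a model with score below $\theta$ has weight above $1/2$. There is at most one such model.

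**Mixture bounds.** We use the following classical result.

**Lemma 2.1 (Solomonoff, 1978; see Poland and Hutter, 2005, Theorem 1).** *For every weighted class and every $\mu\in\mathcal M$, the predictor $\xi(a\mid x)=\xi(xa)/\xi(x)$ satisfies $S_\infty(\mu,\xi)\le\ln(1/w_\mu)$.*

The next lemma is the thresholded likelihood-ratio bound of Li et al., with a smaller constant. Appendix A gives a short proof.

**Lemma 2.2 (Threshold bound).** *For probability measures $\mu,\nu$ and $c>0$,*
$$
\sum_{x:\ \nu(x)\ge c\mu(x)}\mu(x)\,d_x(\mu,\nu)\le 4/c .
$$

**The universal class.** Fix an optimal prefix-free description system for monotone machines. For a description $p$, let $\nu_p(x)$ be the probability that the machine, fed fair coin flips, produces an output beginning with $x$. These functions are uniformly lower semicomputable and satisfy $\nu_p(x)\ge\nu_p(x0)+\nu_p(x1)$.

The estimable measures are those $\nu_p$ that are probability measures. Their values can be computed from $p$ to any precision. We set $K(\nu):=\min\{|p|:\nu_p=\nu\}\ge1$. Optimality means that $K(\nu)\le n+O(1)$ whenever a fixed algorithm computes $\nu$ from a self-delimiting code of length $n$.

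For a string $x$, $K(x)$ denotes prefix complexity. We use the *coding theorem*: if $f\ge0$ is lower semicomputable and $\sum_xf(x)<\infty$, then $f(x)=O(2^{-K(x)})$ (Li and Vitányi, 2008, Chapter 4).

## 3 Optimal selection: MDL with slack in countable classes

We first measure how accurate the admissible set is, without asking how to choose from it. Define
$$
\Delta_\mu(x):=\min_{\nu\in A(x)}d_x(\mu,\nu),
\qquad
D(\mu):=\sum_x\mu(x)\Delta_\mu(x).
$$
Every selector has error at least $D(\mu)$. Conversely, one selector nearly attains this bound for all $\mu$ at once.

**Lemma 3.1 (Projection).** *Let $q$ be any predictor. Let $\rho$ select the member of $A(x)$ whose prediction is closest to $q(\cdot\mid x)$. Then, for every $\mu\in\mathcal M$,*
$$
S_\infty(\mu,\rho)\le8S_\infty(\mu,q)+2D(\mu).
$$

With $q=\xi$, it remains to bound $D(\mu)$. We split the histories according to their optimal score.

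### 3.1 When the score is small: looking one symbol ahead

**Lemma 3.2 (Lookahead bound).** *Suppose $\gamma:=\min\{\theta/2,\,g(\theta/2)\}>0$. For every $\mu\in\mathcal M$, every history $y$ and every $s\ge0$,*
$$
\sum_{x\sqsupseteq y:\ \operatorname{OPT}(x)<s}\mu(x)\Delta_\mu(x)\le(28+8s/\gamma)\,\mu(y).
$$

This bound does not involve $w_\mu$. To see why, let $b$ be the most likely next symbol. Either appending $b$ raises the optimal score noticeably, or the minimizer at $xb$ is already admissible at $x$ and predicts $b$. Before the score reaches $s$, only $O(s)$ such increases can occur, and only $O(s)$ less likely symbols occur in expectation.

### 3.2 When the score is large: the truth is rarely excluded

**Lemma 3.3 (Large-score bounds).** *Let $g(u)=(1/\theta-1)u+h(u)$, with $h\ge0$ nondecreasing. For $\mu\in\mathcal M$ and $s\ge0$, put*
$$
D_s(\mu):=\sum_{x:\ \operatorname{OPT}(x)\ge s}\mu(x)\Delta_\mu(x).
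$$

1. *For every $\lambda>0$, we have $D_s(\mu)\le4\cdot2^{-h(s)}w_\mu^{-\lambda}$.*
2. *For $\lambda>1$, we have $D_s(\mu)=O_\lambda\bigl(2^{-h(s)}w_\mu^{-1}+1+\log^2(1/w_\mu)\bigr)$.*

**Proof idea of Theorems 1.1 and 1.2.** Adding the bounds for the two ranges and optimizing $s$ produces $\Phi$. For linear $h$, the second range contributes $O(1)$ once $s$ is a sufficiently large multiple of $\log(1/w_\mu)$. For the lower bounds, the truth is a fair coin, and false models guess blocks of its outcomes. At each of $\Omega(\Phi)$ steps, some model has guessed well enough to exclude every model with a nondeterministic prediction. Full proofs are in Appendix A.

## 4 Weak regularization in the universal class

When $\lambda<1$, memorizing $n$ fair bits costs about $\lambda n$. The true model therefore trails the optimum by about $(1-\lambda)n$. The universal class, however, also contains the conditioned measure $\mu_y$, which outputs $y$ and then continues as $\mu$ would. This model memorizes the past and still predicts correctly. Its extra cost is that of specifying where the memorization stops.

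**Proof idea of Theorem 1.4.** Measure the stopping point by its information content $j\approx-\log\mu(y)$. For typical data, the description length of an optimal model already determines $j$ to within about $\log j$. The remaining information costs about $\log\log j$ bits, which the objective multiplies by $\lambda$.

Conversely, a fair coin produces runs of zeros of logarithmic length. Throughout such a run, one model predicting zeros forever fits the data, and it need not specify a position in the run. A competitive model with an uncertain next-symbol prediction must specify that position. With slack $C$, this is affordable at only $O(2^{C/\lambda})$ positions. Full proofs are in Appendix B.

## 5 Conclusion

The ranking of approximation criteria depends on how the selector is chosen. For $\lambda\ge1$, additive slack protects against an arbitrary selector, but leaves even the best one with worst-case error of order $1/w$. Multiplicative slack offers no such protection, yet allows the Bayesian rate in every countable class. No sublinear slack does so.

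Two narrow gaps remain: the additive $\log^2(1/w)$ term in Theorem 1.2 for $\lambda>1$, and slack $\lambda\log\log s+O(1)$ in Theorem 1.4. Our results are information-theoretic, and we do not address the cost of listing the admissible models.

## References

- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- P. Gács, J. Tromp and P. Vitányi. Algorithmic statistics. *IEEE Trans. Inform. Theory* 47, 2001.
- M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. Springer, 2008.
- Q. Li, X. Mao, S.-H. Teng and G. Yang. Prediction under imperfect compression: a theory of approximate MDL. arXiv:2606.04834, 2026.
- Q. Li and S.-H. Teng. Approximate Solomonoff induction: on the robustness of learned universal predictors. arXiv:2610.29289, 2026.
- A. Milovanov. Predictions and algorithmic statistics for infinite sequences. arXiv:2005.03467, 2020.
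- J. Poland. The missing consistency theorem for Bayesian learning: stochastic model selection. *ALT*, 2006.
- J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Trans. Inform. Theory* 51, 2005.
- J. Poland and M. Hutter. MDL convergence speed for Bernoulli sequences. *Statistics and Computing* 16, 2006.
- R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inform. Theory* 24, 1978.
- N. Vereshchagin and P. Vitányi. Kolmogorov's structure functions and model selection. *IEEE Trans. Inform. Theory* 50, 2004.
- X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.

## Appendix A. Full proofs for countable classes

**Proof of Lemma 2.2.** Let $\zeta=(c\mu+\nu)/(1+c)$. If $\nu(x)\ge c\mu(x)$, the posterior weight of $\nu$ in this mixture is at least $1/2$. Hence $d_x(\mu,\zeta)\ge d_x(\mu,\nu)/4$. By Lemma 2.1, the sum is at most $4\ln(1+1/c)\le4/c$. ∎

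**Proof of Lemma 3.1.** Fix $x$, and identify each predictor with its next-symbol distribution. For every $\nu\in A(x)$,
$$
\|\rho-\mu\|\le\|\rho-q\|+\|q-\mu\|\le\|\nu-q\|+\|q-\mu\|\le\|\nu-\mu\|+2\|q-\mu\|.
$$
Thus $d_x(\mu,\rho)\le2\Delta_\mu(x)+8d_x(\mu,q)$. Multiply by $\mu(x)$ and sum. ∎

**Proof of Lemma 3.2.** For each $x$ with $\mu(x)>0$, fix a most probable symbol $b=b(x)$ under $\mu(\cdot\mid x)$. Put $r=1-\mu(b\mid x)$ and $\delta_a=\operatorname{OPT}(xa)-\operatorname{OPT}(x)\ge0$. We claim that
$$
\Delta_\mu(x)\le4r+4\min\{1,\delta_b/\gamma\}. \tag{2}
$$
This is trivial if $\delta_b\ge\gamma$. Otherwise let $\nu$ be a minimizer at $xb$, so that $L(\nu;x)\le\operatorname{OPT}(x)+\delta_b$. There are two cases.

- If $\operatorname{OPT}(x)\ge\theta/2$, then $\delta_b<g(\operatorname{OPT}(x))$, so $\nu\in A(x)$.
- If $\operatorname{OPT}(x)<\theta/2$, then $L(\nu;x)<\theta$. By the remark after (1), $\nu$ is the minimizer at $x$, so again $\nu\in A(x)$.

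Moreover,
$$
1-\nu(b\mid x)\le-\log\nu(b\mid x)=L(\nu;xb)-L(\nu;x)\le\delta_b.
$$
Comparing both predictions with $e_b$ gives $d_x(\mu,\nu)\le4r^2+4\delta_b^2$. Since $\delta_b<\gamma\le1/2$, this proves (2).

The quantity $\min\{1,\delta_b/\gamma\}$ is at most $r+\mu(b\mid x)\min\{1,\delta_b/\gamma\}$. Therefore
$$
\Delta_\mu(x)\le\mathbb E_{a\sim\mu(\cdot\mid x)}\Bigl[8\cdot\mathbf 1\{a\ne b(x)\}+4\min\{1,\delta_a/\gamma\}\Bigr]. \tag{3}
$$

We may assume $\mu(y)>0$. Run $\mu$ from $y$, and consider the steps taken from histories with $\operatorname{OPT}<s$. They form an initial segment of the run. Excluding the last step, if there is one, their score increments total at most $s$. So the terms $\min\{1,\delta_a/\gamma\}$ sum to at most $s/\gamma+1$.

Call a step a *surprise* if $a\ne b(x)$, and let $N$ count the surprises in this segment. A surprising symbol has conditional probability at most $1/2$. If $N>n\ge1$, the history $z$ just after the $n$th surprise therefore satisfies
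$$
\operatorname{OPT}(z)<s,\qquad \mu(z)/\mu(y)\le2^{-n}.
$$
These histories form a prefix-free set, and each has $\xi(z)>2^{-s/\theta}$ by (1). There are at most $2^{s/\theta}$ of them. Hence $\Pr[N>n]\le2^{s/\theta-n}$, and $\mathbb EN\le s/\theta+3$.

Summing (3), the expected total of $\Delta_\mu$ over the segment is at most
$$
8(s/\theta+3)+4(s/\gamma+1)\le28+8s/\gamma. \qquad ∎
$$

**Proof of Lemma 3.3.** Only histories with $\mu\notin A(x)$ contribute. Fix such an $x$ with $\operatorname{OPT}(x)\ge s$, and let $\nu$ be a minimizer at $x$.

*Part 1.* Since $\mu$ is inadmissible, $L(\mu;x)>\operatorname{OPT}(x)/\theta+h(s)$. By (1),
$$
w_\nu\nu(x)>2^{h(s)}w_\mu^\lambda\,\mu(x). \tag{4}
$$
Also $\Delta_\mu(x)\le d_x(\mu,\nu)$. By Lemma 2.2, the histories assigned to a given $\nu$ contribute at most $4w_\nu2^{-h(s)}w_\mu^{-\lambda}$. Sum over $\nu$.

*Part 2.* Here $g=h$. Put $C=h(s)$, and for every model $\kappa$ define
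$$
Z_\kappa(x):=\Bigl(\frac{w_\kappa}{w_\mu}\Bigr)^{\lambda}\frac{\kappa(x)}{\mu(x)},
\qquad
Y_\kappa(x):=\min_{z\sqsubseteq x}Z_\kappa(z).
$$
At the history under consideration, $Z_\nu(x)>2^C$. Every $\kappa$ with $Z_\kappa(x)\ge2^{-C}Z_\nu(x)$ is admissible. We distinguish whether the minimizer has climbed far above its running minimum.

*Case 1: $Z_\nu(x)>2^{C-1}Y_\nu(x)$.* Let $i\ge0$ be the least integer with $Y_\nu(x)<2^{i+1}$. Then $Z_\nu(x)\ge2^{C-1+i}$. For $i=0$ this follows from $Z_\nu(x)>2^C$, and for $i\ge1$ it follows from $Y_\nu(x)\ge2^i$.

Let $z$ be the shortest prefix of $x$ with $Z_\nu(z)<2^{i+1}$. Apply Lemma 2.2 to the continuations of $\mu$ and $\nu$ after $z$, with $c=2^{C-1+i}/Z_\nu(z)$. The histories assigned to $(\nu,i,z)$ contribute at most $8\cdot2^{-C-i}\mu(z)Z_\nu(z)$.

For fixed $(\nu,i)$, the strings $z$ form a prefix-free set, so
$$
\sum_z\mu(z)Z_\nu(z)\le\min\{2^{i+1},(w_\nu/w_\mu)^\lambda\}.
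$$
Since $\min\{2,u\}\le2u^{1/\lambda}$, the pair $(\nu,i)$ contributes at most $16\cdot2^{-C}2^{-i/\lambda}w_\nu/w_\mu$. The total over all pairs is $O(\lambda2^{-C}/w_\mu)$.

*Case 2: $Z_\nu(x)\le2^{C-1}Y_\nu(x)$.* Now $2<Y_\nu(x)\le w_\mu^{-\lambda}$. Assign $x$ to the level $i=\lfloor\log Y_\nu(x)\rfloor$, so that $1\le i\le\lambda\log(1/w_\mu)$. For arbitrary histories $z$, put
$$
G_i(z):=\{\kappa:Y_\kappa(z)\ge2^i\},
\qquad
\Psi_i(z):=\sum_{\kappa\in G_i(z)}\sqrt{Z_\kappa(z)}.
$$
We have $\nu\in G_i(x)$, and hence $\Psi_i(x)\ge1$. We also have $G_i(x)\subseteq A(x)$, because $2^i>Y_\nu(x)/2\ge2^{-C}Z_\nu(x)$.

Any two distributions $p,q$ satisfy
$$
1-\sum_a\sqrt{p_aq_a}=\tfrac12\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\ge\tfrac18\|p-q\|_2^2 .
$$
Since $G_i(za)\subseteq G_i(z)$, it follows that
$$
\mathbb E_{a\sim\mu(\cdot\mid z)}\Psi_i(za)\le\sum_{\kappa\in G_i(z)}\sqrt{Z_\kappa(z)}\,\bigl(1-d_z(\mu,\kappa)/8\bigr).
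$$
The right side is always at most $\Psi_i(z)$. At a history $x$ assigned to level $i$, it is at most $\Psi_i(x)(1-\Delta_\mu(x)/8)$. By Jensen's inequality, $\ln(1+\Psi_i)$ is a nonnegative $\mu$-supermartingale, and its expected decrease at such an $x$ is at least $\Delta_\mu(x)/16$.

At the empty history, the members of $G_i$ have weight above $w_\mu$, so $\Psi_i\le w_\mu^{-1-\lambda/2}$. Level $i$ therefore contributes at most $16\ln(1+w_\mu^{-1-\lambda/2})$. Summing over at most $\lambda\log(1/w_\mu)$ levels completes the proof. ∎

**Proof of Theorem 1.2.** For the upper bounds, apply Lemma 3.1 with $q=\xi$, followed by Lemmas 2.1, 3.2 and 3.3. If $h\ge1$, then $\gamma=\theta/2$, and we optimize over $s$. If $h$ is constant, we take $s=0$ and do not need Lemma 3.2.

For the lower bounds, two symbols suffice. Put $k=\log(1/w)\ge1$ and $\Phi=\Phi(w)$.

*The logarithmic term.* Give weight $w$ to each point mass on a sequence $u0^\infty$ with $u\in\{0,1\}^{\lfloor k\rfloor}$. Given a selector, choose the bits of $u$ successively so that each has predicted probability at most $1/2$. This proves, for every slack function,
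$$
V_{\lambda,g}(w)\ge\lfloor k\rfloor/2. \tag{5}
$$

We may now assume $\Phi>8\max\{\lambda,1\}k$. Set $s=\Phi/2$ and $T=\lfloor\Phi/8\rfloor\ge1$. By the definition of $\Phi$,
$$
2^{-h(s)}w^{-\theta}\ge\Phi/2. \tag{6}
$$
In both constructions below, $\mu$ is the fair coin and has weight $w$. We find $T$ steps at which every admissible model predicts deterministically. Every selector then has error at least $T/2=\Omega(\Phi)$.

*The case $\lambda\le1$.* For each string $x$ of length $n<T$, include the point mass on $x10^\infty$ with weight $2^{-n}/(2T)$. These weights total $1/2$. For such an $x$,
$$
\operatorname{OPT}(x)\le\lambda(n+\log 2T)\le2T\le s.
$$
Using (6) and $2T<\Phi/2$, we obtain
$$
\operatorname{OPT}(x)+g(\operatorname{OPT}(x))
\le n+\log2T+h(s)<n+\lambda k=L(\mu;x).
$$
Thus only point masses are admissible at $x$.

*The case $\lambda>1$.* Let $r=\lfloor g(s)\rfloor+1$. For $0\le i<T$ and $u\in\{0,1\}^r$, include the model $\nu_{i,u}$ that outputs $i$ fair bits followed by $u0^\infty$. Give each such model weight $w$. By (6), their total weight $T2^rw$ is at most $1/2$.

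Let $x$ have length $n$ with $r\le n<r+T$, and let $u$ be its last $r$ bits. The model $\nu_{n-r,u}$ shows that
$$
\operatorname{OPT}(x)\le\lambda k+n-r\le s.
$$
The slack at $x$ is thus less than $r$, and models with score $\lambda k+n$ are inadmissible. This excludes $\mu$ and every $\nu_{i,u'}$ with $i\ge n$. All remaining models predict deterministically. ∎

**Proof of Theorem 1.1.** If $\lambda(1+\varepsilon)=1$, apply Theorem 1.2 with $h\equiv0$.

Suppose $\lambda(1+\varepsilon)<1$. Give the fair coin $\mu$ weight $1/2$. For every $n\ge0$ and $x\in\{0,1\}^n$, give the point mass on $x10^\infty$ weight $2^{-n}/(2(n+1)(n+2))$. For all large $n$,
$$
(1+\varepsilon)\operatorname{OPT}(x)\le\lambda(1+\varepsilon)(n+O(\log n))<n\le L(\mu;x).
$$
Every selector therefore has error $1/2$ at all sufficiently late steps.

Finally, suppose $\lambda(1+\varepsilon)>1$. The lower bound is (5). In the notation of Lemma 3.3, $h(s)=\eta s$ with $\eta:=1+\varepsilon-1/\theta>0$. Fix $\mu$ and put $k=\log(1/w_\mu)$. Lemmas 3.2 and 3.3(1), with $s=\lambda k/\eta$, give $D(\mu)=O(1+k)$. Projecting $\xi$ now proves the upper bound.

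It remains to replace $\xi$ by a predictor $q$ that reads only admissible models and satisfies $S_\infty(\mu,q)=O(1+k)$.

*The predictor.* Let $\ell(p):=\|p-e_a\|_2^2$ be the loss of prediction $p$ when the next symbol is $a$. Start with $u_\nu=w_\nu$. At history $x$, predict
$$
q(\cdot\mid x):=\frac{\sum_{\nu\in A(x)}u_\nu\,\nu(\cdot\mid x)}{\sum_{\nu\in A(x)}u_\nu}.
$$
After seeing the symbol, multiply $u_\nu$ by $\exp((\ell(q)-\ell(\nu))/4)$ for each $\nu\in A(x)$.

The function $\exp(-\ell(p)/4)$ is concave on the simplex: its Hessian is a positive multiple of $(p-e_a)(p-e_a)^{\mathsf T}-2I$. Hence $\sum_\nu u_\nu$ never increases. It follows that, for every $\nu$ and up to any finite time,
$$
\sum_{\text{steps with }\nu\text{ admissible}}\bigl(\ell(q)-\ell(\nu)\bigr)\le4\ln(1/w_\nu). \tag{7}
$$

*Steps at which $\mu$ is admissible.* Given the history $x$, the expectation of $\ell(q)-\ell(\mu)$ is $d_x(\mu,q)$. By (7), these steps contribute at most $4\ln(1/w_\mu)$ to $S_\infty(\mu,q)$.

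*Steps at which $\mu$ is inadmissible.* Let epoch $0$ consist of the histories with $\operatorname{OPT}<\theta$. For $i\ge1$, let epoch $i$ consist of those with
$$
\theta(1+\varepsilon)^{i-1}\le\operatorname{OPT}<\theta(1+\varepsilon)^i.
$$
Suppose $x$ lies in epoch $i$ and $\nu$ is a minimizer at $x$. Then $\nu$ is admissible at every prefix $z$ of $x$ in the same epoch. For $i\ge1$, this holds because $L(\nu;z)\le\operatorname{OPT}(x)\le(1+\varepsilon)\operatorname{OPT}(z)$. For $i=0$, it follows from the remark after (1).

The total loss of $\nu$ on $x$ is at most $2\ln(1/\nu(x))$. By (7), (1) and nonnegativity of $\ell(q)$, the loss of $q$ within epoch $i$ before reaching $x$ is at most
$$
4\ln\frac1{w_\nu}+2\ln\frac1{\nu(x)}\le\frac{4\ln2}{\theta}\operatorname{OPT}(x)\le3(1+\varepsilon)^i .
$$
The last step of the epoch, if any, adds at most $2$. Summing over epochs, on every sequence the total loss from histories with $\operatorname{OPT}\le R$ is $O(1+R)$.

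Now let $R$ be the supremum of $\operatorname{OPT}(x)$ over those prefixes $x$ of the random sequence at which $\mu\notin A(x)$. Set $R=0$ if there are none. If $R>s$, then by (4) some prefix satisfies $\xi(x)>2^{\eta s}w_\mu^\lambda\mu(x)$. Summing over the minimal strings with this property gives
$$
\Pr_\mu[R>s]\le2^{\lambda k-\eta s}.
$$
Hence $\mathbb ER\le(\lambda k+2)/\eta$. The conditional expectation of $\ell(q)$ is at least $d_x(\mu,q)$, so these steps contribute $O(1+\mathbb ER)=O(1+k)$.

Lemma 3.1, applied to $q$, gives the required selector. ∎

**Proof of Corollary 1.3.** If $\liminf g(s)/s>0$, there is an $s=O(\log(1/w))$ with $g(s)\ge\lambda\log(1/w)$. Apply Lemmas 2.1, 3.1, 3.2 and 3.3(1).

Otherwise, choose $s_i\to\infty$ with $g(s_i)=o(s_i)$, and put $w_i=2^{-g(s_i)}/s_i$. For $s\le s_i$ we have $2^{-g(s)}/w_i\ge s_i$, so $\Phi(w_i)\ge s_i$. Since $\log(1/w_i)=o(s_i)$, the lower bound in Theorem 1.2 rules out the logarithmic rate. ∎

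## Appendix B. Full proofs for the universal class

Except in the proof of Corollary 1.5, we assume $0<\lambda<1$. Constants may depend on $\lambda$ and the reference machine, but never on $\mu$.

Fix an estimable $\mu$ with a shortest description, and put $k=K(\mu)$. From this description and any $x$ with $\mu(x)>0$, compute an integer $j(x)\ge0$ such that
$$
|j(x)+\log\mu(x)|\le1.
$$
Let $P_j$ be the set of strings $y$ with $\mu(y)>0$ and $j(y)=j$ that have no proper prefix $z$ with $j(z)=j$. This set is prefix-free and has at most $2^{j+1}$ elements. It can be enumerated from $j$ and the description of $\mu$.

Every $x$ with $\mu(x)>0$ has a unique prefix $y=y(x)$ in $P_{j(x)}$, and $\mu(x)/\mu(y)\ge1/4$. Let $\mu_y$ be $\mu$ conditioned on the sequence beginning with $y$. For $y=y(x)$,
$$
\mu_y(\cdot\mid x)=\mu(\cdot\mid x),
\qquad
L(\mu_y;x)\le\lambda K(\mu_y)+2. \tag{8}
$$
Describing $\mu$, $j$ and the index of $y$ in $P_j$ gives
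$$
K(\mu_y)\le k+j+2\log(j+2)+O(1)\qquad(y\in P_j). \tag{9}
$$
Call $y\in P_j$ *typical* if $\xi(y)\le(j+2)^3\mu(y)$. Since $P_j$ is prefix-free, its atypical elements have total $\mu$-probability at most $(j+2)^{-3}$.

**Lemma B.1 (The cost of ending memorization).** *If $y\in P_j$ is typical, then*
$$
\lambda K(\mu_y)\le\operatorname{OPT}(y)+\lambda\log\log(\operatorname{OPT}(y)+4)+O(k).
$$

*Proof.* Let $\nu$ be a minimizer at $y$, and put
$$
m=K(\nu),\qquad B=\lfloor-\log\nu(y)\rfloor+1,\qquad \Lambda=\lceil\log(m+B+1)\rceil .
$$
Then $\nu(y)>2^{-B}$ and $\lambda m+B\le\operatorname{OPT}(y)+1$.

We first show that $m$ is close to $j$. Typicality gives $2^{-m-B}<\xi(y)\le(j+2)^32^{1-j}$, so
$$
j\le m+B+3\log(j+2)+1.
$$
In particular, $\log(j+2)\le\Lambda+O(1)$. In the other direction, $\mu_y(y)=1$ implies $\lambda m\le\operatorname{OPT}(y)\le\lambda K(\mu_y)$. By (9), $m\le j+k+2\Lambda+O(1)$. Together these give $|j-m|\le3\Lambda+B+k+O(1)$. We can therefore write
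$$
j-m=n\Lambda+r,\qquad 0\le r<\Lambda,\qquad |n|\le B+k+O(1),
$$
with integers $n$ and $r$.

Describe $\mu_y$ by concatenating the following:

1. shortest descriptions of $\mu$ and $\nu$, the second of which reveals $m$ through its length;
2. self-delimiting codes for $B$ and $n$, after which $\Lambda$ is known;
3. the remainder $r$, in $\lceil\log\Lambda\rceil$ bits, after which $j$ is known;
4. the index of $y$, in $B$ bits, in an enumeration of $\{z\in P_j:\nu(z)>2^{-B}\}$.

The last set is prefix-free, so it has fewer than $2^B$ elements. The whole code is self-delimiting, and thus
$$
K(\mu_y)\le m+B+\log\Lambda+O(\log(B+1))+O(k).
$$
Since $\lambda<1$, we have $\lambda B+O(\log(B+1))\le B+O(1)$. (Li et al. use the same absorption step in their overfitting lemma.) Multiplying by $\lambda$ gives
$$
\lambda K(\mu_y)\le\operatorname{OPT}(y)+\lambda\log\Lambda+O(k).
$$
Finally, $m+B\le(\operatorname{OPT}(y)+1)/\lambda$, so $\log\Lambda\le\log\log(\operatorname{OPT}(y)+4)+O(1)$. ∎

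**Proof of Theorem 1.4(1).** Let $\rho$ be the projection of $\xi$ onto the admissible set. This selector does not depend on $\mu$. By Lemmas 2.1 and 3.1, it suffices to prove $D(\mu)=O(k+s_\mu)$. The hypothesis on $g$ ensures that $\gamma>0$ in Lemma 3.2. Every history falls under one of three cases.

*Histories with $\operatorname{OPT}(x)<s_\mu$.* By Lemma 3.2 at the empty history, these contribute $O(1+s_\mu)$.

*Histories with $\operatorname{OPT}(x)\ge s_\mu$ and $y=y(x)$ typical.* By (8), Lemma B.1 and $\operatorname{OPT}(y)\le\operatorname{OPT}(x)$, a sufficiently large $c_0$ gives
$$
L(\mu_y;x)\le\operatorname{OPT}(x)+\lambda\log\log(\operatorname{OPT}(x)+4)+c_0k .
$$
Hence $\mu_y\in A(x)$, and $\Delta_\mu(x)=0$.

*Histories with $y(x)$ atypical.* Fix an atypical $y\in P_j$. By (8) and (9), every $x$ with $y(x)=y$ has $\operatorname{OPT}(x)=O(j+k)$. By Lemma 3.2 at $y$, these histories contribute $O(j+k)\,\mu(y)$. The total over all atypical $y$ is at most
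$$
\sum_{j\ge0}O(j+k)\,(j+2)^{-3}=O(k). \qquad ∎
$$

**Lemma B.2 (An uncertain prediction identifies the history).** *If $\nu$ is estimable, $\nu(x)>0$ and $\nu(1\mid x)\in[1/4,3/4]$, then*
$$
\lambda K(x)\le L(\nu;x)+O(1).
$$

*Proof.* Fix a rational $\alpha\in(1,1/\lambda]$. The function
$$
f(x):=\sum_p2^{-|p|}\min\{\nu_p(x0),\nu_p(x1)\}^\alpha,
$$
where $p$ ranges over all machine descriptions, is lower semicomputable.

For $u,v\ge0$, the expression $(u+v)^\alpha-u^\alpha-v^\alpha$ is nondecreasing in each variable. It is therefore at least $(2^\alpha-2)\min\{u,v\}^\alpha$. Consequently,
$$
(2^\alpha-2)\min\{\nu_p(x0),\nu_p(x1)\}^\alpha\le\nu_p(x)^\alpha-\nu_p(x0)^\alpha-\nu_p(x1)^\alpha .
$$
The right side telescopes over the binary tree to at most $1$. Hence $\sum_xf(x)\le1/(2^\alpha-2)$, and the coding theorem gives $f(x)=O(2^{-K(x)})$.

Under the hypotheses of the lemma,
$$
f(x)\ge2^{-K(\nu)}(\nu(x)/4)^\alpha\ge4^{-\alpha}\,2^{-L(\nu;x)/\lambda}.
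$$
Comparing the two bounds proves the claim. ∎

**Proof of Theorem 1.4(2).** Let $\mu$ be the fair coin, and let $y$ range over strings ending in $1$. The map $(y,d)\mapsto y0^d$ is injective. The coding theorem, applied to $y\mapsto\sum_d2^{-K(y0^d)}$, therefore gives
$$
\sum_{d\ge0}2^{-K(y0^d)}=O(2^{-K(y)}). \tag{10}
$$
The point mass on $y0^\infty$ shows that, for all $d$,
$$
\operatorname{OPT}(y0^d)\le\lambda K(y)+O(1). \tag{11}
$$

Take a large $s$ with $g(s)\le C:=\lambda\log\log s-c_0$, and put $T=\lfloor s/2\rfloor$. Every history $x$ of length at most $T$ has $\operatorname{OPT}(x)\le L(\mu;x)\le s$. The slack at such a history is at most $C$.

Call a history of length at most $T$ *good* if some admissible model gives the next symbol $1$ a probability in $[1/4,3/4]$. If $y0^d$ is good, then Lemma B.2 and (11) imply
$$
K(y0^d)\le K(y)+C/\lambda+O(1).
$$
By (10), each $y$ has at most $O(2^{C/\lambda})=O(2^{-c_0/\lambda}\log s)$ good extensions of this form. For $c_0$ large enough, their number is at most $M:=\lfloor\frac12\log s\rfloor$.

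Thus every $y$ with $|y|\le T-M$ has an extension $y0^d$, with $0\le d\le M$, that is not good. At that history, every selector has squared error at least $1/8$. These histories are distinct, and there are $2^{n-1}$ strings $y$ of each length $n\ge1$. Hence every selector satisfies
$$
S_\infty(\mu,\rho)\ge\sum_{n=1}^{T-M}2^{n-1}\cdot2^{-n-M}\cdot\frac18\ \ge\ \frac{T-M}{16\sqrt s}.
$$
The right side tends to infinity along the values of $s$ supplied by the hypothesis. ∎

**Proof of Corollary 1.5.** If $\lambda\ge1$, use the selector from Theorem 1.1, with $w_\mu=2^{-K(\mu)}$. If $\lambda<1$, apply Theorem 1.4(1) to $g(s)=\varepsilon s$, for which one may take $s_\mu=O(K(\mu))$. ∎
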